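\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Dt}{D_{\mathrm{train}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Neural Policy Iteration without Boundary Data:\\
A Maximum-Principle Proof of the Interior Error Bound}
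\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Kim, Kim and Cho proved an interior error bound for policy iteration in
which each evaluation equation is solved on a bounded domain, up to an $L^p$
residual and with no boundary condition. Their proof uses $W^{2,p}$ estimates
to carry a gradient error through a sequence of shrinking domains. We give an
elementary proof that needs no gradient estimate for the error. In a
geometrically weighted sum of the squared value errors the gradient terms
telescope, and the maximum principle on a single ball bounds the sum. This
recovers the full theorem, with an explicit contraction constant. The same
argument gives a bound for all iterations on a fixed training domain.
\end{abstract}

\noindent\textbf{Keywords:} policy iteration; Hamilton--Jacobi--Bellman
equation; physics-informed neural networks; maximum principle; interior error
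estimate

\section{Introduction}

Policy iteration solves the Hamilton--Jacobi--Bellman (HJB) equation of a
discounted control problem by alternating a linear elliptic solve with a
pointwise maximization. In its physics-informed version, PINN-PI, a neural
network performs the linear solve by making the residual small on a bounded
domain $\Dt$. No boundary values are supplied. The main theorem of
\citet[Theorem~6.14]{KKKC} compares the $n$th network $\tilde v_n$ with the
value function $V$ on an inner domain $D$. If a feedback constant $\gamma$ is
less than one and $\dist(D,\partial\Dt)\ge n\rho+\varrho_0$ with
$\rho,\varrho_0\ge2$, then
\begin{equation}\label{eq:target}
\|\tilde v_n-V\|_{L^\infty(D)}
\le C\Big(\bar\tau+\gamma^{n-1}G_0+Q_\cD e^{-\kappa_d(\rho-1)}
+M_\delta e^{-\kappa_d(\varrho_0-1)}\Big)+C_D\rho_{\mathrm{PI}}^n .
\end{equation}
Here $\bar\tau$ bounds the residuals in $L^p$, $G_0$ is the initial gradient
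error, $Q_\cD$ and $M_\delta$ are amplitudes, and the last term is the error
of the exact iteration.

The difficulty is that the \emph{gradient} of the error at one step is a
source term for the error at the next. The original proof regains this
derivative at every step. It introduces a third sequence, the exact
evaluations of the neural policies, and splits the error into two parts. It
bounds each part by a barrier, with a Dirichlet corrector and a global
$W^{2,p}$ estimate for the residual. It then upgrades both bounds to gradient
bounds by interior $W^{2,p}$ estimates and iterates on nested domains.

We show that the derivative need not be regained. Apart from the residual, the
errors $u_j$ satisfy $|(\lambda-\cL_j)u_j|\le\beta|\nabla u_{j-1}|$, where
$\cL_j$ is the generator of the $j$th neural policy. The equation for $u_j^2$
contains the favorable term $-|\sigma^\top\nabla u_j|^2$, which can pay for
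the source at step $j+1$. For a suitable weight $\omega$, the gradient terms
therefore telescope in the inequality for
\[
S_k=u_k^2+\omega u_{k-1}^2+\dots+\omega^{k-1}u_1^2 .
\]
What remains involves only $S_k$, $S_{k-1}$ and the data, and the maximum
principle applies to it.

\paragraph{Contributions}
\begin{itemize}
\item We prove~\eqref{eq:target} from the weak maximum principle and the
inequalities of Young and H\"older. The third sequence, the $W^{2,p}$
estimates for the errors and the corrector, and the recursion on nested
domains all drop out.
\item The unspecified elliptic constant in $\gamma$ becomes an explicit
function of the discount, the lower ellipticity constant and the drift bound.
The constant $C$ does not deteriorate as $\gamma\uparrow1$.
\item The same estimate covers every $n$ on a fixed training domain, with
boundary attenuation at rate $\kappa_d/2$. In~\eqref{eq:target} the buffer
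has to grow linearly with $n$.
\end{itemize}

\section{Related Work}

\paragraph{Exact and neural policy iteration}
The algorithm is due to \citet{Howard}. Its convergence for controlled
diffusions has been studied by \citet{Puterman}, \citet{KSS} and \citet{WZ},
and with entropy regularization by \citet{TWZ} and \citet{MWZ}. For neural
solvers, \citet{KCKK} give an $L^2$ bound in the regularized problem with a
large discount, \citet{KKCK} localize a monotone scheme for first-order
equations, and \citet{Nakano} treats direct residual minimization on a finite
horizon. The only earlier proof of~\eqref{eq:target} that we know is that of
\citet{KKKC}. From it we keep the Lyapunov comparison, the Lipschitz bound for
the greedy map, the hyperbolic-cosine barrier, and the idea of subtracting a
corrector for the residual. Each is proved below in the form we need.

\paragraph{Squared errors and sums of squares}
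Squaring an error so that the diffusion absorbs a gradient is the standard
estimate for Picard iteration of backward stochastic differential equations
\citep{PP}. \citet{KSS} brought it to policy iteration, including inexact
evaluation, and theirs is the closest earlier argument to ours. They work on a
finite horizon with an exponential weight in time, and their Remark~4.3
sketches an infinite-horizon version for a sufficiently large discount. Here
the discount need not be large compared with the drift. We handle this by
applying to $S_k$ the generator of its leading term, so that only the terms
of small weight see a wrong drift. Applying the maximum principle to a
weighted sum of squares is familiar from Bernstein's method, and scalar
Lyapunov functions for triangular systems appear in \citet{BF} and \citet{XZ}.
Our use of the heat kernel for the residual is classical; \citet{MWZ} use
related representation formulas in policy iteration.

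\section{The discounted control problem}

The state follows $\de X_t=b(X_t,a_t)\,\de t+\sigma\,\de W_t$ in $\R^d$, with
controls in a set $A$, and the reward to be maximized is
$\mathbb E\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,\de t$ with $\lambda>0$.
As in \citet{KKKC}, all results concern the associated differential equations.

\paragraph{Notation}
Fix $p\in(d,\infty)$. We write $B_R(x)$ for an open ball and
$D\oplus B_R:=\{x:\dist(x,D)<R\}$. For a Borel vector field $h$, put
\[
\cL^h w:=\tfrac12\tr(\sigma\sigma^\top D^2w)+h\cdot\nabla w,
\qquad
H(x,a,\xi):=b(x,a)\cdot\xi+L(x,a).
\]
The HJB equation reads $(\lambda-\cL^0)V=\max_{a\in A}H(\cdot,a,\nabla V)$.

\begin{assumption}[Data]\label{ass:main}
The following hold for all $x\in\R^d$ and $a,a'\in A$.
\begin{enumerate}
\item[(A1)] $A\subset\R^m$ is a nonempty compact convex set.
\item[(A2)] $b$ is Borel in $x$ and $C^1$ in $a$, with
$\sup_a|b(\cdot,a)|\in L^\infty_{\mathrm{loc}}$ and
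\[
|b(x,a)-b(x,a')|\le B_a|a-a'|,\qquad
\|\partial_ab(x,a)-\partial_ab(x,a')\|\le L_{ab}|a-a'|.
\]
\item[(A3)] $L$ is Borel in $x$. In $a$ it is $C^1$, $L_a$-Lipschitz and
$\mu_a$-strongly concave.
\item[(A4)] $\sigma$ is constant, and
$\nu I\le\sigma\sigma^\top\le\Lambda I$ with $\nu>0$.
\item[(A5)] There are $C^2$ functions $\Psi,\Phi\ge1$ with $\Psi/\Phi\to0$ at
infinity, and constants $C_L>0$ and $C_\Psi,C_\Phi\in[0,\lambda)$, such that
\[
|L(\cdot,a)|\le C_L\Psi,\qquad
\cL^{b(\cdot,a)}\Psi\le C_\Psi\Psi,\qquad
\cL^{b(\cdot,a)}\Phi\le C_\Phi\Phi .
\]
\end{enumerate}
\end{assumption}

\begin{definition}[Policies and exact evaluations]
A policy is a Borel map $\alpha:\R^d\to A$. Set
$b_\alpha:=b(\cdot,\alpha(\cdot))$, $L_\alpha:=L(\cdot,\alpha(\cdot))$ and
$\mathcal T[v,\alpha]:=(\lambda-\cL^{b_\alpha})v-L_\alpha$. An exact
evaluation of $\alpha$ is a function $v\in W^{2,p}_{\mathrm{loc}}(\R^d)$ such
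that $v/\Psi$ is bounded and $\mathcal T[v,\alpha]=0$ a.e.
\end{definition}

Call $w$ \emph{regular} on an open set $U$ if $w\in C^1(U)\cap C(\overline U)$
and the distribution $\cL^0w$ belongs to $L^1_{\mathrm{loc}}(U)$. Exact
evaluations are regular, because $W^{2,p}_{\mathrm{loc}}\subset C^1$ for
$p>d$. Differential equations and inequalities are understood a.e. A regular
function satisfies
\begin{equation}\label{eq:parts}
\int_U\varphi\,\cL^0w
=-\frac12\int_U\sigma^\top\nabla w\cdot\sigma^\top\nabla\varphi,
\qquad\varphi\in C^1_c(U).
\end{equation}
Replacing $\varphi$ by $2w\varphi$ shows that $w^2$ is also regular, and that
\begin{equation}\label{eq:square}
\cL^h(w^2)=2w\,\cL^hw+|\sigma^\top\nabla w|^2 .
\end{equation}
In this class the classical weak maximum principle has a short proof.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $w$ be regular on a bounded open set $U$, let $h$ be bounded on $U$, and
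let $c>0$. If $(c-\cL^h)w\le0$ in $U$ and $w\le0$ on $\partial U$, then
$w\le0$ in $U$.
\end{lemma}

\begin{proof}
After subtracting an arbitrarily small positive constant, we may assume that
$w_+:=\max\{w,0\}$ has compact support in $U$. Choose $q\ge2$ with
$cq\nu\ge\|h\|_\infty^2$. Multiply the inequality by $w_+^q$ and
use~\eqref{eq:parts} and Young's inequality:
\[
0\ge\int_Uw_+^{q-1}\Big(cw^2+\frac{q\nu}2|\nabla w|^2
-\|h\|_\infty\,w|\nabla w|\Big)\ge\frac c2\int_Uw_+^{q+1}.
\qedhere
\]
\end{proof}

\begin{lemma}[Growth of exact evaluations]\label{lem:growth}
Every exact evaluation $v$ satisfies $|v|\le c_\Psi\Psi$, where
$c_\Psi:=C_L/(\lambda-C_\Psi)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the policy and let $\eta>0$. By (A5), the function
$w:=\pm v-c_\Psi\Psi-\eta\Phi$ satisfies $(\lambda-\cL^{b_\alpha})w\le0$ and
is negative outside a large ball. Apply Lemma~\ref{lem:max} and let
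$\eta\downarrow0$.
\end{proof}

\section{Exact and physics-informed policy iteration}

Start from two policies $a_0$ and $\tilde a_0$, which may differ. In the exact
iteration, $v_k$ is the exact evaluation of $a_k$. In PINN-PI,
$\tilde v_k\in C^2(\R^d)$ is a surrogate with residual
$r_k:=\mathcal T[\tilde v_k,\tilde a_k]$. The next policies satisfy
\[
a_{k+1}(x)\in\argmax_{a\in A}H(x,a,\nabla v_k(x)),\qquad
\tilde a_{k+1}(x)\in\argmax_{a\in A}H(x,a,\nabla\tilde v_k(x)).
\]
Fix bounded domains $D\Subset\Dt\subset\cD$. The remaining hypotheses are
those of \citet[Assumptions~4.2, 6.3, 6.6 and~6.10]{KKKC}, reduced to the
parts we use.

\begin{assumption}[Surrogates and residuals]\label{ass:nn}
There are $\widetilde K,\widetilde G_\cD,\bar\tau>0$ such that, for all
$k\ge0$,
\[
\|\tilde v_k\|_{L^\infty(\Dt)}\le\widetilde K,\qquad
\|\nabla\tilde v_k\|_{L^\infty(\Dt)}\le\widetilde G_\cD,\qquad
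\|r_k\|_{L^p(\Dt)}\le\bar\tau .
\]
\end{assumption}

\begin{assumption}[Concavity dominance]\label{ass:dom}
We have $\mu_a>L_{ab}M_\cD$, where $M_\cD:=\max\{G_\cD,\widetilde G_\cD\}$ and
$G_\cD$ is an upper bound for $\sup_k\|\nabla v_k\|_{L^\infty(\cD)}$.
\end{assumption}

\begin{assumption}[Convergence of the exact iteration]\label{ass:ideal}
There are $C_D>0$ and $\rho_{\mathrm{PI}}\in(0,1)$ with
$\|v_n-V\|_{L^\infty(D)}\le C_D\rho_{\mathrm{PI}}^n$ for all $n\ge0$.
\end{assumption}

\begin{remark}[The objects named in the hypotheses]\label{rem:exist}
The sequence $(v_k)$ and the number $G_\cD$ are part of the statement of the
theorem, and our proof does not depend on how they are obtained. For
completeness we recall the standard reason that they exist, which is also the
one given by \citet{KKKC}. For any policy $\alpha$, the equation
$\mathcal T[v,\alpha]=0$ has a solution in $W^{2,p}\cap W^{1,p}_0$ on
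$B_R(0)$, and for $s+1<R$ this solution satisfies
\[
\|v\|_{W^{2,p}(B_s(0))}\le
C_s\big(\|v\|_{L^p(B_{s+1}(0))}+\|L_\alpha\|_{L^p(B_{s+1}(0))}\big),
\]
with $C_s$ independent of $\alpha$ and $R$
\citep[Theorems~9.15 and~9.11]{GT}. Lemma~\ref{lem:max} gives
$|v|\le c_\Psi\Psi$. A weak subsequential limit as $R\to\infty$ is therefore
an exact evaluation, and its local $C^1$ bounds do not depend on $\alpha$.
Comparing the difference of two evaluations with $\pm\eta\Phi$ gives
uniqueness.
\end{remark}

\section{Interior error analysis by a sum of squares}

Assumptions~\ref{ass:main} and~\ref{ass:nn}--\ref{ass:ideal} are in force in
this section. Let $B_\cD$ be an a.e.\ bound for $\sup_a|b(\cdot,a)|$ on $\cD$,
and let $\kappa>0$ satisfy $\frac12\Lambda\kappa^2+B_\cD\kappa\le\lambda$.
Following \citet{KKKC}, put
\[
\kappa_d:=\frac{\kappa}{\sqrt d},\qquad
Q_\cD:=2c_\Psi\sup_\cD\Psi,\qquad
M_\delta:=\widetilde K+\frac{Q_\cD}2,\qquad
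\theta_\cD:=\frac{B_a}{\mu_a-L_{ab}M_\cD}.
\]
Their feedback constant is $\gamma=C_0(1+\lambda^{-1})\beta$, where
\[
\beta:=(B_aG_\cD+L_a)\theta_\cD .
\]
They do not specify $C_0$: the assertion is that~\eqref{eq:target} holds for
some $C_0$ depending only on $d,p,\lambda,\nu,\Lambda,B_\cD$. We prove it with
\begin{equation}\label{eq:gamma}
C_0:=\frac{4\sqrt{\lambda\nu+8B_\cD^2}}{(1+\lambda)\nu},
\qquad\text{that is,}\qquad
\gamma=\frac{4\sqrt{\lambda\nu+8B_\cD^2}}{\lambda\nu}\,\beta,
\end{equation}
and hence with every larger $C_0$. Section~\ref{sec:tools} collects three
short tools. The new step is Proposition~\ref{prop:chain}.

\subsection{The greedy map, the residual, and a barrier}\label{sec:tools}

\begin{lemma}[Stability of maximizers]\label{lem:greedy}
Let $|\xi|,|\xi'|\le M_\cD$. If $a$ maximizes $H(x,\cdot,\xi)$ and $a'$
maximizes $H(x,\cdot,\xi')$ over $A$, then $|a-a'|\le\theta_\cD|\xi-\xi'|$.
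\end{lemma}

\begin{proof}
By (A2) and (A3), both objectives are $\mu$-strongly concave with
$\mu:=\mu_a-L_{ab}M_\cD$. Each therefore drops by at least
$\frac\mu2|a-a'|^2$ when its maximizer is replaced by the other one. Adding
the two drops gives
\[
\mu|a-a'|^2\le\big(b(x,a)-b(x,a')\big)\cdot(\xi-\xi')
\le B_a|a-a'|\,|\xi-\xi'| .\qedhere
\]
\end{proof}

\begin{lemma}[Potential of an $L^p$ residual]\label{lem:potential}
For each $r\in L^p(\R^d)$ there is a regular function $z$ on $\R^d$ with
$(\lambda-\cL^0)z=r$ and $|z|+|\nabla z|\le c_p\|r\|_{L^p}$. The constant
$c_p$ depends only on $d,p,\lambda,\nu,\Lambda$.
\end{lemma}

\begin{proof}
Let $N_t$ be the centered Gaussian density with covariance
$t\sigma\sigma^\top$. Then $\Gamma:=\int_0^\infty e^{-\lambda t}N_t\,\de t$ is
a fundamental solution of $\lambda-\cL^0$. With $p':=p/(p-1)$, scaling gives
\[
\|N_t\|_{L^{p'}}=t^{-\frac d{2p}}\|N_1\|_{L^{p'}},\qquad
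\|\nabla N_t\|_{L^{p'}}=t^{-\frac12-\frac d{2p}}\|\nabla N_1\|_{L^{p'}} .
\]
Both powers are integrable at $t=0$ because $p>d$, so $\Gamma\in W^{1,p'}$.
Take $z:=\Gamma*r$. The convolution of an $L^{p'}$ function with an $L^p$
function is continuous, and H\"older's inequality bounds it by the product of
the norms. This applies to $z$ and to $\nabla z=\nabla\Gamma*r$.
\end{proof}

On a ball $U=B_R(x_0)$ we use the smooth barrier
\[
\psi(x):=\frac{\cosh(\kappa_d|x-x_0|)}{\cosh(\kappa_dR)} .
\]
Since $\tanh t\le\min\{1,t\}$ for $t\ge0$, we have
$|\nabla\psi|\le\kappa_d\psi$ and $D^2\psi\le\kappa_d^2\psi I$. If
$|h|\le B_\cD$, it follows that
$\cL^h\psi\le(\frac12d\Lambda\kappa_d^2+B_\cD\kappa_d)\psi\le\lambda\psi$.
Thus
\begin{equation}\label{eq:barrier}
(\lambda-\cL^h)\psi\ge0\ \text{ in }U,\qquad
\psi=1\ \text{ on }\partial U,\qquad
\psi(x_0)\le2e^{-\kappa_dR}.
\end{equation}
For $w$ regular on $U$ and constants $F,K\ge0$, Lemma~\ref{lem:max} applied to
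$\pm w-F/\lambda-K\psi$ now shows that
\begin{equation}\label{eq:linear}
|(\lambda-\cL^h)w|\le F\ \text{ and }\ |w|\le K\ \text{ in }U
\quad\Longrightarrow\quad
|w(x_0)|\le\frac F\lambda+2Ke^{-\kappa_dR}.
\end{equation}

\subsection{The telescoping estimate}

\begin{proposition}[Chains of equations coupled through the gradient]
\label{prop:chain}
Suppose that $\gamma\le1$. Let $u_0,\dots,u_n$ be regular on $U=B_R(x_0)$,
with $n\ge1$, and let $\cL_k=\cL^{b_k}$ with $|b_k|\le B_\cD$ in $U$. Assume
that, for constants $f,g,K\ge0$ and $1\le k\le n$,
\[
|(\lambda-\cL_k)u_k|\le\beta|\nabla u_{k-1}|+f,\qquad
|u_k|\le K,\qquad|\nabla u_0|\le g\qquad\text{in }U .
\]
Then
\[
|u_n(x_0)|\le\frac{3f}\lambda+\sqrt{\frac{\nu}{2\lambda}}\,\gamma^ng
+2Ke^{-\kappa_dR/2}.
\]
\end{proposition}

\begin{proof}
Set $\omega:=8\beta^2/(\lambda\nu)$. By~\eqref{eq:gamma},
$\gamma^2=2\omega+16B_\cD^2\omega/(\lambda\nu)$, so
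\begin{equation}\label{eq:omega}
\omega\le\frac{\gamma^2}2\le\frac12,\qquad
\frac{8B_\cD^2}{\nu}\,\omega\le\frac\lambda2\gamma^2 .
\end{equation}
For $0\le k\le n$ define
\[
S_k:=\sum_{j=1}^k\omega^{k-j}u_j^2,\qquad
c_k:=\frac{8f^2}{\lambda^2}+\frac\nu{2\lambda}\gamma^{2k}g^2,\qquad
\overline S_k:=c_k+2K^2\psi .
\]
We show that $S_k\le\overline S_k$ in $U$.

\emph{Step 1 (squaring).} Let $1\le j\le k$. By~\eqref{eq:square} and (A4),
\[
(2\lambda-\cL_k)(u_j^2)\le
2u_j(\lambda-\cL_j)u_j+2u_j(b_j-b_k)\cdot\nabla u_j-\nu|\nabla u_j|^2 .
\]
Young's inequality and the identity $4\beta^2/\lambda=\nu\omega/2$ give
\begin{align*}
2u_j(\lambda-\cL_j)u_j
&\le\frac\lambda2u_j^2+\frac{\nu\omega}2|\nabla u_{j-1}|^2
+\frac{4f^2}\lambda,\\
2u_j(b_j-b_k)\cdot\nabla u_j
&\le\frac\nu2|\nabla u_j|^2+\frac2\nu|b_j-b_k|^2u_j^2 .
\end{align*}
Consequently,
\begin{equation}\label{eq:onestep}
\Big(\frac{3\lambda}2-\cL_k\Big)(u_j^2)\le
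\frac\nu2\big(\omega|\nabla u_{j-1}|^2-|\nabla u_j|^2\big)
+\frac2\nu|b_j-b_k|^2u_j^2+\frac{4f^2}\lambda .
\end{equation}

\emph{Step 2 (summation).} Multiply~\eqref{eq:onestep} by $\omega^{k-j}$ and
sum over $1\le j\le k$. The gradient terms telescope to
$\frac\nu2(\omega^k|\nabla u_0|^2-|\nabla u_k|^2)$. The drift term vanishes
for $j=k$, and the other drift terms sum to at most
$(8B_\cD^2/\nu)\,\omega S_{k-1}$. By~\eqref{eq:omega} and
$\sum_j\omega^{k-j}\le2$,
\begin{equation}\label{eq:closed}
\Big(\frac{3\lambda}2-\cL_k\Big)S_k\le\frac\lambda2\gamma^2S_{k-1}+\lambda c_k .
\end{equation}

\emph{Step 3 (comparison).} We have $S_0=0\le\overline S_0$. If
$S_{k-1}\le\overline S_{k-1}$, then
$\gamma^2S_{k-1}\le\gamma^2\overline S_{k-1}\le\overline S_k$, and
\eqref{eq:closed} and~\eqref{eq:barrier} yield
\[
\Big(\frac{3\lambda}2-\cL_k\Big)S_k
\le\frac\lambda2\overline S_k+\lambda c_k
\le\Big(\frac{3\lambda}2-\cL_k\Big)\overline S_k .
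\]
On $\partial U$ we have $S_k\le2K^2\le\overline S_k$. Lemma~\ref{lem:max}
gives $S_k\le\overline S_k$ in $U$, which completes the induction. Hence
$u_n(x_0)^2\le c_n+4K^2e^{-\kappa_dR}$, and the claim follows on taking square
roots.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Interior error estimate for PINN-PI]\label{thm:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:nn}--\ref{ass:ideal} hold, and
suppose that the constant in~\eqref{eq:gamma} satisfies $\gamma\le1$. There is
a constant $C_1$, depending only on $d,p,\lambda,\nu,\Lambda,B_\cD$, such that
the following hold for every $n\ge1$. Write $\varrho:=\dist(D,\partial\Dt)$.
\begin{enumerate}
\item[(i)] Let $\rho,\varrho_0>0$ satisfy $n\rho+\varrho_0\le\varrho$, and put
$G_0:=\|\nabla\tilde v_0-\nabla v_0\|_{L^\infty(D\oplus B_{n\rho})}$. Then
\[
\|\tilde v_n-V\|_{L^\infty(D)}\le
C_1\bar\tau+\sqrt{\frac\nu{2\lambda}}\,\gamma^nG_0
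+2Q_\cD e^{-\kappa_d\rho}+4M_\delta e^{-\kappa_d(\rho+\varrho_0)}
+C_D\rho_{\mathrm{PI}}^n .
\]
In particular, \eqref{eq:target} holds with
$C=\max\{C_1,\sqrt{\nu/(2\lambda)},4\}$. If
\[
\rho=\max\Big\{2,\,1+\frac1{\kappa_d}\log_+\frac{Q_\cD}{\bar\tau}\Big\},\qquad
\varrho_0=\max\Big\{2,\,1+\frac1{\kappa_d}\log_+\frac{M_\delta}{\bar\tau}\Big\},
\]
where $\log_+:=\max\{\log,0\}$, the error is at most
$C'(\bar\tau+\gamma^{n-1}+\rho_{\mathrm{PI}}^n)$, with $C'$ depending only on
$C$, $G_\cD$, $\widetilde G_\cD$ and $C_D$.
\item[(ii)] With no relation between $n$ and $\varrho$,
\[
\|\tilde v_n-V\|_{L^\infty(D)}\le
C_1\bar\tau+\sqrt{\frac\nu{2\lambda}}\,\gamma^n(G_\cD+\widetilde G_\cD)
+2M_\delta e^{-\kappa_d\varrho/2}+C_D\rho_{\mathrm{PI}}^n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (the error equation).} Let $z_k$ be the potential of
$r_k\mathbf 1_{\Dt}$ from Lemma~\ref{lem:potential}, so that
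$|z_k|+|\nabla z_k|\le\zeta:=c_p\bar\tau$. Put
\[
b_k:=b_{\tilde a_k},\qquad\cL_k:=\cL^{b_k},\qquad
w_k:=\tilde v_k-z_k,\qquad u_k:=w_k-v_k .
\]
In $\Dt$ the residual cancels, and
\begin{align}
(\lambda-\cL_k)w_k&=L_{\tilde a_k}+b_k\cdot\nabla z_k,\label{eq:w}\\
(\lambda-\cL_k)u_k&=H(\cdot,\tilde a_k,\nabla v_k)-H(\cdot,a_k,\nabla v_k)
+b_k\cdot\nabla z_k .\notag
\end{align}
The difference of Hamiltonians is at most $(B_aG_\cD+L_a)|\tilde a_k-a_k|$ in
absolute value. For $k\ge1$, Lemma~\ref{lem:greedy} gives
$|\tilde a_k-a_k|\le\theta_\cD(|\nabla u_{k-1}|+\zeta)$. Therefore
\begin{equation}\label{eq:chain}
|(\lambda-\cL_k)u_k|\le\beta|\nabla u_{k-1}|+f\quad\text{in }\Dt,
\qquad f:=(\beta+B_\cD)\zeta .
\end{equation}
By~\eqref{eq:gamma}, $\beta\le\gamma\sqrt{\lambda\nu}/4\le\sqrt{\lambda\nu}/4$,
so every multiple of $f$ or $\zeta$ below can be absorbed into $C_1\bar\tau$.
Lemma~\ref{lem:growth} and (A5) give
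\begin{equation}\label{eq:amplitude}
|v_k|\le Q_\cD/2,\qquad|L_{\tilde a_k}|\le\lambda Q_\cD/2
\qquad\text{in }\Dt .
\end{equation}
Fix $x_0\in D$. By Assumption~\ref{ass:ideal},
$|\tilde v_n(x_0)-V(x_0)|\le|u_n(x_0)|+\zeta+C_D\rho_{\mathrm{PI}}^n$, so it
remains to bound $|u_n(x_0)|$.

\emph{Step 2 (proof of (i)).} Let $U:=B_{n\rho}(x_0)$. For $y\in U$ the ball
$B_{\varrho_0}(y)$ lies in $\Dt$. Apply~\eqref{eq:linear} to $w_k$ on that
ball. By~\eqref{eq:w} and~\eqref{eq:amplitude},
\[
|w_k(y)|\le\frac{Q_\cD}2+\frac{B_\cD\zeta}\lambda
+2(\widetilde K+\zeta)e^{-\kappa_d\varrho_0}.
\]
Hence, in $U$,
\[
|u_k|\le K:=Q_\cD+2M_\delta e^{-\kappa_d\varrho_0}
+\Big(2+\frac{B_\cD}\lambda\Big)\zeta,
\qquad|\nabla u_0|\le g:=G_0+\zeta .
\]
Together with~\eqref{eq:chain}, this implies
\[
|u_n(x_0)|\le\frac{3f}\lambda+\sqrt{\frac\nu{2\lambda}}\,\gamma^ng
+2Ke^{-\kappa_d\rho}.
\]
Indeed, for $n\ge2$ this follows from Proposition~\ref{prop:chain}, since
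$n\rho/2\ge\rho$. For $n=1$ it follows from~\eqref{eq:linear} with
$F=\beta g+f$, since $\beta/\lambda\le\gamma\sqrt{\nu/(2\lambda)}$.
Substituting $f$, $g$ and $K$ proves the first estimate, which
implies~\eqref{eq:target} term by term. The stated choices of $\rho$ and
$\varrho_0$ make each of the two amplitude terms in~\eqref{eq:target} at most
$\bar\tau$. Since $G_0\le G_\cD+\widetilde G_\cD$, the last assertion follows.

\emph{Step 3 (proof of (ii)).} Apply Proposition~\ref{prop:chain} on
$B_\varrho(x_0)\subset\Dt$, with $K=M_\delta+\zeta$ and
$g=G_\cD+\widetilde G_\cD+\zeta$.
\end{proof}

\section{Discussion and Conclusion}

Part~(i) of Theorem~\ref{thm:main} contains both assertions of
\citet[Theorem~6.14]{KKKC}, with the same residual norm, amplitudes,
attenuation rate and buffer. The whole propagation of error through the policy
updates is handled by summing~\eqref{eq:onestep}. Elliptic $W^{2,p}$ theory
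remains only in Remark~\ref{rem:exist}, where it supplies the objects that the
hypotheses refer to.

The proof also separates the roles of the constants. The exponent $p$ enters
the estimate only through the factor $c_p$ in front of the residual. The
formula~\eqref{eq:gamma} for $\gamma$ contains none of $d$, $p$ and $\Lambda$,
although the bounds $B_\cD$ and $G_\cD$ may themselves grow with the
dimension. When $\gamma<1$, part~(ii) gives
\[
\limsup_{n\to\infty}\|\tilde v_n-V\|_{L^\infty(D)}
\le C_1\bar\tau+2M_\delta e^{-\kappa_d\varrho/2},
\]
so continued iteration does not use up the training buffer.

Two limitations of the original theorem remain: the feedback must be small,
and convergence of the exact iteration is assumed. In addition, our argument
bounds values only. It bypasses the sup-norm gradient recursion of
\citet[Proposition~6.13]{KKKC}, which is still the relevant statement when a
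pointwise bound on the policy error is wanted.

\end{document}
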